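# The cost of unknown signs in generative models for polynomial chaos coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GenMod method of Wentz and Doostan describes the magnitudes of Legendre polynomial chaos coefficients by a generative model with few parameters and allows a sparse correction. The signs must be learned from the data, but the existing theory treats them as known. We determine how many evaluations are needed when they are not. Fix the number $d\ge2$ of random inputs, let the target accuracy be $e^{-n}$, and let the correction have $\ell$ nonzero entries. Up to powers of $\log n$, stable recovery takes $n^{d-1}+\ell$ well-placed samples, and no linear measurements do better. With Monte Carlo samples it takes $(n^{(d-1)/2}+\ell)(n^{d-1}+\ell)$. For $\ell=0$ the two exponents are $d-1$ and $3(d-1)/2$, although about $n^d$ coefficients are significant. The fractional exponent comes from the multinomial factor in the generative model. Both upper bounds are attained by a polynomial-time algorithm, uniformly over all signs, decay parameters and corrections.

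**Keywords:** uncertainty quantification; polynomial chaos expansion; generative model; compressed sensing; sample complexity

## 1. Introduction

A polynomial chaos (PC) expansion represents a quantity of interest (QoI) as a series of orthogonal polynomials in the random inputs. When evaluations are expensive, the coefficients must be estimated from an underdetermined system, and prior information is needed. The usual prior is sparsity [1–4]. The accuracy of a sparse method is limited by the best $s$-term approximation, with $s$ at most the number of samples.

Wentz and Doostan [5] proposed a different prior, building on compressed sensing with generative models [6, 7]. They write the coefficient vector as
$$\mathbf c=D_\zeta G(z)+\nu .\tag{1}$$
Here $G(z)$ is an explicit vector of magnitudes with $2d+1$ parameters, modeled on decay estimates for elliptic PDEs [8]. The diagonal matrix $D_\zeta$ holds the signs, and $\nu$ is sparse. Their algorithm, GenMod, guesses $\zeta$ by orthogonal matching pursuit and then fits $z$ and $\nu$. In their recovery theorem, however, the signs are a Rademacher sequence built into the measurement matrix, and so are available to the decoder. They also assume that the nonconvex fit is solved almost optimally.

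This leaves a basic question. The magnitudes have $2d+1$ degrees of freedom, but every coefficient has its own sign. Once the signs must be learned, does the model save any samples over treating all significant coefficients as unknown?

Later work on generative priors covers subsampled unitary matrices [9], general linear samples [10] and infinite-dimensional signals [11]. Its guarantees involve the latent dimension, or entropy and coherence quantities that must be estimated for each model. At accuracy $e^{-n}$ the set (1) has about $n^d$ significant signs, so its metric entropy is at least of that order. Bounds based on this entropy show no saving. We are not aware of earlier sample bounds, upper or lower, for (1) with unknown signs.

### 1.1. Our contribution

We find the sample complexity of (1) up to powers of $\log n$, for every size of the sparse correction. The table shows the case $\nu=0$. The middle row is our main result, and the other rows are justified in Section 5.6.

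| Prior information | Best sampling | Monte Carlo sampling |
|---|---|---|
| Magnitudes from $G$, signs known | $1$ | $1$ |
| Magnitudes from $G$, signs unknown | $n^{d-1}$ | $n^{3(d-1)/2}$ |
| Only the bound $\lvert c_\alpha\rvert\le G_\alpha$ | $n^d$ | $n^{2d}$ |

With $N$ Chebyshev samples the error on the model class is therefore $\exp(-N^{1/(d-1)-o(1)})$. The best $N$-term approximation of the same vectors has error $\exp(-\Theta(N^{1/d}))$. For $d=2$, even Monte Carlo samples beat best $N$-term approximation.

The saving occurs because differences of model vectors are much sparser than the vectors themselves. Two vectors at distance $r$ have the same signs wherever $G_\alpha>r$, outside the supports of their corrections. Their difference is essentially supported on a thin shell where $G_\alpha\approx r$. The multinomial factor in $G$ makes this shell curved. A curved shell supports functions concentrated near the boundary of the parameter cube, where Monte Carlo samples are scarce. We show that changing other signs can hide such a function, and this produces the exponent $3(d-1)/2$.

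Several ideas come from earlier work. Decoding large amplitudes before small ones is successive cancellation, as in superposition codes [12]. The role of normalized differences in dimension reduction is described in [13]. Our algorithm combines iterative hard thresholding [14] with an approximate model projection, in the spirit of [15]. Chebyshev preconditioning is due to [2], and the envelope of the Legendre polynomials was used for uniform samples in [4]. Our concentrated function is an analogue of the Knapp example in Fourier restriction theory.

Section 2 describes the model and the algorithm. Section 3 collects the results we cite. Section 4 states the theorems, Section 5 proves them, and Section 6 discusses their limits.

## 2. Methods

### 2.1. Polynomial chaos expansion

Let $d\ge2$ and let $\rho$ be the uniform probability measure on $[-1,1]^d$. Let $\psi_\alpha(y)=\prod_j\psi_{\alpha_j}(y_j)$ be the orthonormal Legendre polynomials. Put $\Lambda=\{\alpha\in\mathbb N_0^d:|\alpha|\le p\}$ and $P=|\Lambda|$. For $x\in\mathbb R^\Lambda$ write $f_x=\sum_\alpha x_\alpha\psi_\alpha$. Sample points $Y_1,\dots,Y_N$ define the Legendre measurement matrix $\Psi_{i\alpha}=\psi_\alpha(Y_i)$, and we set $\Phi=N^{-1/2}\Psi$.

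### 2.2. Generative model with unknown signs

For $z=(a,g,h)\in\mathbb R^{1+d+d}$ and $b_j=e^{-g_j}$, the model of [5] is
$$G_\alpha(z)=e^a\,\frac{|\alpha|!}{\alpha_1!\cdots\alpha_d!}\prod_{j=1}^d(1+\alpha_j)^{h_j}\,b_j^{\alpha_j}.$$
We let $z$ range over a compact box $\Omega$, possibly a single point, on which
$$\beta:=\max_{z\in\Omega}\sum_jb_j<1 .$$
This is the range in which $G_\alpha$ decays exponentially in $|\alpha|$. The model classes are
$$S_k=\{D_\zeta G(z)+\nu:\ \zeta\in\{-1,1\}^\Lambda,\ z\in\Omega,\ \|\nu\|_0\le k\}.$$

The target accuracy is $\delta=e^{-n}$, and we wish to recover vectors in $S_\ell$. Throughout,
$$0\le\ell\le n^d,\qquad C_0n\le p\le n^2 .$$
The constant $C_0=C_0(d,\Omega)$ is large enough that the multi-indices constructed below lie in $\Lambda$. A degree of order $n$ is needed in any case to reach accuracy $\delta$. The upper limit on $p$ keeps $\log P$ comparable to $\log n$.

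### 2.3. Sampling and algorithm

Put $s(t)=\sqrt{1-t^2}$ and $\sigma(y)=\prod_js(y_j)$. We use the matrix
$$A=\operatorname{diag}(\omega(Y_i))\,\Phi$$
with independent samples and one of two schemes.

- **Chebyshev sampling.** The $Y_i$ follow the product arcsine law, and $\omega^2=(\pi/2)^d\sigma$.
- **Monte Carlo sampling.** The $Y_i$ follow $\rho$, and $\omega$ is the indicator of $\{\sigma\ge\kappa\}$, where
$$\kappa=\frac{\kappa_0}{(n^{(d-1)/2}+\ell)\log^dn}.$$
The small constant $\kappa_0$ is fixed in Lemma 4. Thus a few samples near the boundary are discarded.

The algorithm uses three ingredients.

**Shells.** For $z\in\Omega$ and $r\ge\delta$, let
$$\Sigma(z,r)=\{\alpha\in\Lambda:\ rn^{-2d-1}<G_\alpha(z)\le r\}.$$

**Stencils.** For $k\ge0$ put $J=\lceil(2k+1)^{1/d}\rceil$ and $R=3dJ$. The *$k$-stencils* are the sets
$$I=\{\mu\}\cup\{\mu+e_j,\ \mu+2e_j:1\le j\le d\},\qquad\mu\in\{0,3,\dots,3(J-1)\}^d .$$
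They are disjoint, there are at least $2k+1$ of them, and they lie in $\{|\alpha|\le R\}$. For $v\in\mathbb R^\Lambda$, define $Z_I(v)$ by solving the $2d+1$ linear equations
$$\log G_\alpha(z)=\log\max\{|v_\alpha|,\ \min\nolimits_\Omega G_\alpha\},\qquad\alpha\in I,$$
and projecting the solution onto $\Omega$. Let $T_k=\{\alpha\in\Lambda:|\alpha|\le C_1R\}$, with $C_1$ fixed in Lemma 1. Finally, set
$$\ell'=\ell+|T_\ell|,\qquad m=|T_{\ell'}|+2\ell' .$$
Both numbers are $O(\ell+1)$.

**Projection.** Given $v$, let $\zeta=\operatorname{sign}v$, with $\operatorname{sign}0=1$. For each $\ell$-stencil $I$, form the candidate $D_\zeta G(Z_I(v))+\nu$, where $\nu$ keeps the $\ell'$ entries of $v-D_\zeta G(Z_I(v))$ that are largest in modulus. Let $\operatorname{Proj}(v)\in S_{\ell'}$ be the candidate closest to $v$.

> **Algorithm 1.** Input: $A$ and $u\in\mathbb R^N$.
>
> 1. Choose $z^0\in\Omega$. Set $\mathbf c^0=G(z^0)$, $r_0=\delta+4\|u-A\mathbf c^0\|$ and $t=0$.
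> 2. While $r_t\ge\delta$:
>    - Compute $w=A^{T}(u-A\mathbf c^t)$.
>    - Let $\tilde w$ keep the entries of $w$ in $\Sigma(z^t,r_t)$ and the $m$ largest of the other entries.
>    - Set $\mathbf c^{t+1}=\operatorname{Proj}(\mathbf c^t+\tilde w)$, and let $z^{t+1}$ be its latent parameter.
>    - Set $r_{t+1}=r_t/2$ and increase $t$ by one.
> 3. Return the iterate $\hat{\mathbf c}$ with the smallest residual $\|u-A\hat{\mathbf c}\|$.

### 2.4. Notational notes

The norm $\|\cdot\|$ is Euclidean, and $x_T$ is $x$ with its entries outside $T$ set to zero. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and $\Omega$, and $n$ is sufficiently large. We fix $\varepsilon_0=1/100$. A *$j$-line* is a set of multi-indices obtained by varying only $\alpha_j$.

We also use the norm
$$\|x\|_*=2^d\sum_\alpha(1+|\alpha|)^d|x_\alpha| .$$
Since $\|\psi_\alpha\|_\infty\le(1+|\alpha|)^d$ and $\omega\le2^d$, both $\|x\|$ and $\|Ax\|$ are at most $\|x\|_*$.

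The multinomial theorem gives, uniformly on $\Omega$,
$$G_\alpha\ge e^{-C(1+|\alpha|)},\qquad G_\alpha+\|\nabla_zG_\alpha\|\le Ce^{-c|\alpha|}.\tag{2}$$
Moreover,
$$\frac{G_{\alpha+e_j}}{G_\alpha}=b_j\,\frac{|\alpha|+1}{\alpha_j+1}\Big(\frac{\alpha_j+2}{\alpha_j+1}\Big)^{h_j}\ge c.\tag{3}$$

## 3. Previous Theoretical Results

### 3.1. The set-restricted eigenvalue condition

**Definition 1** ([6]). A matrix $A$ satisfies S-REC$(S,\gamma,\delta)$ if
$$\|A(\mathbf c-\mathbf c')\|\ge\gamma\|\mathbf c-\mathbf c'\|-\delta\qquad\text{for all }\mathbf c,\mathbf c'\in S .$$

This condition is necessary for stable recovery. Suppose that some decoder achieves
$$\|\hat{\mathbf c}-\bar{\mathbf c}\|\le\gamma^{-1}(\|u-A\bar{\mathbf c}\|+\delta)\qquad\text{for all }u\text{ and all }\bar{\mathbf c}\in S.\tag{4}$$
Take $u=A\mathbf c$ and apply (4) with $\bar{\mathbf c}=\mathbf c$ and with $\bar{\mathbf c}=\mathbf c'$. This gives S-REC$(S,\gamma,2\delta)$.

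### 3.2. Concentration for bounded rows

**Theorem A** ([16, Theorem 1.1]). *There are absolute constants $t_0,a_0,a_1>0$ with the following property. Let $X_1,\dots,X_N$ be independent copies of a random vector $X\in\mathbb R^P$ with $\|X\|_\infty\le K_0$. Let $\mathcal T\subseteq\{x:\|x\|_1\le\sqrt{s_0}\}$ and $t\in(0,t_0)$. If*
$$N\ge a_0K_0^2t^{-2}s_0\log(eP)\log^2(s_0K_0^2/t),$$
*then with probability at least $1-2\exp(-t^2N/(s_0K_0^2))$,*
$$\sup_{x\in\mathcal T}\Big|\frac1N\sum_i\langle x,X_i\rangle^2-\mathbb E\langle x,X\rangle^2\Big|\le a_1t\Big(1+\sup_{x\in\mathcal T}\mathbb E\langle x,X\rangle^2\Big).$$

### 3.3. Estimates for Legendre polynomials

For $t\in[-1,1]$, $i\ge0$ and $L\ge1$,
$$\psi_i(t)^2\le\min\{2i+1,\ 2/s(t)\},\tag{5}$$
$$\sum_{i<L}\psi_i(t)^2\ge cL\min\{L,\ 1/s(t)\},\tag{6}$$
$$\psi_i(t)^2+\psi_{i+1}(t)^2\ge c_\tau>0\qquad\text{if }s(t)\ge\tau>0.\tag{7}$$
Estimate (5) follows from $|\psi_i|\le\psi_i(1)$ and Bernstein's inequality [17, Theorem 7.3.3]. Estimate (6) is the classical bound for the Christoffel function [18, Section 6.3]. For large $i$, estimate (7) follows from Laplace's asymptotic formula [17, Theorem 8.21.2]. For the remaining $i$, it holds because consecutive orthogonal polynomials have no common zero.

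We need two consequences. First, suppose each $j$-line meets the support of $x$ in at most $q$ points. Apply Parseval's identity in the other variables, and then Cauchy–Schwarz and (5), as in [19]. This gives
$$\int_{s(y_j)\le\tau}f_x^2\,d\rho\le\pi q\tau\|x\|^2 .\tag{8}$$
Second, the three-term recurrence $t\psi_i=a_{i+1}\psi_{i+1}+a_i\psi_{i-1}$ has $a_i=i/\sqrt{4i^2-1}\ge1/2$ for $i\ge1$. Hence, if $x$ has nonnegative entries and is extended by zero to $\mathbb Z^d$,
$$\int(1-y_j)f_x^2\,d\rho\le\|x\|^2-\sum_\alpha x_\alpha x_{\alpha+e_j}=\frac12\sum_{\alpha\in\mathbb Z^d}(x_{\alpha+e_j}-x_\alpha)^2.\tag{9}$$

## 4. Main Theoretical Results

Define
$$N_{\rm opt}=n^{d-1}+\ell,\qquad N_{\rm MC}=(n^{(d-1)/2}+\ell)(n^{d-1}+\ell).$$

### 4.1. Recovery with unknown signs

**Theorem 1.** *Suppose that $N\ge CN_{\rm opt}\log^4n$ under Chebyshev sampling, or that $N\ge CN_{\rm MC}\log^{d+4}n$ under Monte Carlo sampling. With probability at least $1-1/n$, the following statements hold.*

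*(a) The matrix $A$ satisfies S-REC$(S_\ell,1/2,\delta)$. Under Monte Carlo sampling, so does $\Phi$.*

*(b) For every $u\in\mathbb R^N$ and every $\bar{\mathbf c}\in S_\ell$, the output of Algorithm 1 satisfies*
$$\|\hat{\mathbf c}-\bar{\mathbf c}\|\le124\,\|u-A\bar{\mathbf c}\|+4\delta .$$

*The algorithm performs $O(n+\log(1+\|u\|))$ iterations. Each uses $O(NP+(\ell+1)P\log P)$ real operations, counting $\exp$ and $\log$.*

**Remark 1.** Part (b) covers model error as well as noise. Let $F\in L^2(\rho)$ be any QoI, and let $u_i=N^{-1/2}\omega(Y_i)F(Y_i)+\eta_i$. Let $\bar{\mathbf c}\in S_\ell$ minimize $E=\|F-f_{\bar{\mathbf c}}\|_{L^2(\rho)}$. Then $\mathbb E\|u-\eta-A\bar{\mathbf c}\|^2\le E^2$. By Markov's inequality, with probability at least $1-1/n-t^{-2}$,
$$\|F-f_{\hat{\mathbf c}}\|_{L^2(\rho)}\le(1+124t)E+124\|\eta\|+4\delta .$$

### 4.2. Lower bounds

Both lower bounds hold even if $z$ is known. By Section 3.1, they apply to every decoder that satisfies (4).

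**Theorem 2.** *Fix $\gamma\in(0,1)$ and let $n\ge n_0(d,\Omega,\gamma)$. If a matrix with $N$ rows has columns of norm at most $1/\delta$ and satisfies S-REC$(S_\ell,\gamma,2\delta)$, then $N\ge cN_{\rm opt}$.*

The bound on the columns is a normalization, which is needed because rescaling a matrix changes the S-REC. It holds for $\Phi$ and $A$ at any sample points.

**Theorem 3.** *Fix $\gamma,\theta\in(0,1)$. There are $c'>0$ and $n_0$, depending only on $d,\Omega,\gamma,\theta$, with the following property. Let $n\ge n_0$ and $N\le c'N_{\rm MC}$, and let the samples be independent and uniform. Then $\Phi$ fails S-REC$(S_\ell,\gamma,2\delta)$ with probability at least $1-\theta$.*

Neither lower bound loses a logarithmic factor. Together, the theorems show that a correction of size $\ell\le n^{(d-1)/2}$ does not change the exponent for Monte Carlo sampling. For Chebyshev sampling, the same is true up to $\ell=n^{d-1}$.

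## 5. Proofs

### 5.1. Differences of model vectors

In this subsection, $k$ is any integer whose stencils lie in $\Lambda$. We will use $k=\ell$ and $k=\ell'$.

**Lemma 1.** *If $C_1$ is large enough, the following holds. Let $\mathbf c=D_\zeta G(z)+\nu$ with $z\in\Omega$, and let $I$ be a $k$-stencil on which $\nu$ vanishes. Then $Z_I(\mathbf c)=z$, and for every $v$,*
$$\big\|\big(G(Z_I(v))-G(z)\big)_{T_k^c}\big\|_*\le\tfrac12\varepsilon_0\|v-\mathbf c\| .$$

*Proof.* Suppose that a change $(\Delta a,\Delta g,\Delta h)$ of $z$ changes $\log G_\alpha$ by at most $\eta$ for each $\alpha\in I$. The second difference of this change along $\mu,\mu+e_j,\mu+2e_j$ equals
$$\Delta h_j\log\big(1-(\mu_j+2)^{-2}\big).$$
So $|\Delta h_j|\le4R^2\eta$. First differences then give $|\Delta g_j|\le CR^2\eta$, and the value at $\mu$ gives $|\Delta a|\le CR^3\eta$. Thus the system defining $Z_I$ is invertible, and its inverse has norm at most $CR^3$. In particular, $Z_I(\mathbf c)=z$.

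For $\alpha\in I$, the number $\max\{|v_\alpha|,\min_\Omega G_\alpha\}$ is within $\|v-\mathbf c\|$ of $G_\alpha(z)$. By (2), both numbers are at least $e^{-CR}$. Projection onto $\Omega$ is nonexpansive, so
$$\|Z_I(v)-z\|\le e^{CR}\|v-\mathbf c\| .$$
By (2) and the convexity of $\Omega$, the norm in the statement is at most $Ce^{-cC_1R}\|Z_I(v)-z\|$. Take $C_1$ large. ∎

**Lemma 2.** *Let $\mathbf c=D_\zeta G(z)+\nu$ and $\mathbf c'=D_{\zeta'}G(z')+\nu'$ belong to $S_k$. Let $r\ge\max\{\delta,\|\mathbf c-\mathbf c'\|\}$. There is a set $T$ with $|T|\le|T_k|+2k$ such that*
$$\|(\mathbf c-\mathbf c')_{(\Sigma(z,r)\cup T)^c}\|_*\le\varepsilon_0r .$$

*Proof.* Let $T=T_k\cup\operatorname{supp}\nu\cup\operatorname{supp}\nu'$. Outside $T$,
$$\mathbf c_\alpha-\mathbf c'_\alpha=(\zeta_\alpha-\zeta'_\alpha)G_\alpha(z)+\zeta'_\alpha\big(G_\alpha(z)-G_\alpha(z')\big).\tag{10}$$
Some $k$-stencil $I$ misses both supports, and then $Z_I(\mathbf c')=z'$. By Lemma 1 with $v=\mathbf c'$, the second term of (10) contributes at most $\varepsilon_0r/2$.

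The first term is nonzero only where $\zeta_\alpha\ne\zeta'_\alpha$. At such an index outside $T$,
$$G_\alpha(z)\le G_\alpha(z)+G_\alpha(z')=|\mathbf c_\alpha-\mathbf c'_\alpha|\le r.$$
If also $\alpha\notin\Sigma(z,r)$, then $G_\alpha(z)\le rn^{-2d-1}$. By (2), we can choose $C_2$ so that the indices with $|\alpha|>C_2n$ contribute at most $\delta/n$. The remaining indices contribute at most $Cn^{2d}\cdot rn^{-2d-1}$. The first term therefore contributes at most $Cr/n\le\varepsilon_0r/2$. ∎

### 5.2. Geometry of the shells

**Lemma 3.** *Let $\Sigma=\Sigma(z,r)$ with $z\in\Omega$ and $r\ge\delta$.*

*(i) There is a partition $\Sigma=\Sigma_1\cup\dots\cup\Sigma_d$ such that each $j$-line meets $\Sigma_j$ in at most $C\log n$ points. In particular, $|\Sigma|\le Cn^{d-1}\log n$.*

*(ii) For every $j$, each $j$-line meets $\Sigma$ in at most $C\sqrt{n\log n}$ points.*

*Proof.* By (2), $|\alpha|\le Cn$ on $\Sigma$. Put
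$$H(\alpha)=\log\Big(\frac{|\alpha|!}{\alpha_1!\cdots\alpha_d!}\prod_jb_j^{\alpha_j}\Big).$$
On $\Sigma$ we have $H=\log G_\alpha+O(\log n)$, so the values of $H$ lie in an interval of length $C\log n$. The increment
$$\Delta_j(\alpha)=H(\alpha+e_j)-H(\alpha)=\log\frac{b_j(|\alpha|+1)}{\alpha_j+1}$$
is nonincreasing along each $j$-line. A $j$-line therefore contains at most $C\log n$ points of $\Sigma$ with $\Delta_j\le\log\beta$.

Every $\alpha$ has $\Delta_j(\alpha)\le\log\beta$ for some $j$. Otherwise, summing the inequalities $b_j(|\alpha|+1)>\beta(\alpha_j+1)$ would give $\beta(|\alpha|+1)>\beta(|\alpha|+d)$. Assigning $\alpha$ to the first such $j$ proves (i).

For (ii), parametrize a $j$-line by $i=\alpha_j$, and put $q=|\alpha|-\alpha_j$. It remains to count the points with $\Delta_j>\log\beta$. They form an initial segment of the line, on which
$$\frac q{i+1}>\frac\beta{b_j}-1\ge c .$$
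The last inequality uses $d\ge2$. For $1\le i\le Cn$ in this segment,
$$\Delta_j(i-1)-\Delta_j(i)=\log\Big(1+\frac{q}{i(q+i+1)}\Big)\ge\frac cn .$$
So any three points $i_1<i_2<i_3$ of $\Sigma$ in the segment satisfy
$$H(i_2)\ge\min\{H(i_1),H(i_3)\}+\frac c{2n}(i_2-i_1)(i_3-i_2).$$
Hence $(i_2-i_1)(i_3-i_2)\le Cn\log n$. Taking the first, middle and last points proves (ii). ∎

Call a set *admissible* if it has the form $\Sigma(z,r)\cup T$ with $z\in\Omega$, $r\ge\delta$ and $|T|\le2m$.

**Lemma 4.** *If $\kappa_0$ is small enough, every $x$ supported in an admissible set satisfies*
$$\int_{\sigma<\kappa}f_x^2\,d\rho\le\tfrac12\varepsilon_0\|x\|^2 .$$

*Proof.* For a small constant $\tau$, put $\tau_1=\tau/\sqrt{n\log n}$ and $\tau_2=\tau/\log n$. Choose $\kappa_0=\tau^d$, so that $\kappa\le\tau_1^{d-1}\tau_2$. If $\sigma(y)<\kappa$, then either some $s(y_j)<\tau_1$, or all $s(y_j)<\tau_2$.

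First suppose that $x$ is supported in $\Sigma=\Sigma(z,r)$. By (8) and Lemma 3(ii), the first region contributes at most $C\tau\|x\|^2$. On the second region, write $f_x=\sum_jf_{x_{\Sigma_j}}$ and apply (8) to the $j$th piece in the $j$th variable. By Lemma 3(i), this region also contributes at most $C\tau\|x\|^2$.

Now suppose that $x$ is supported in $T$. By (5), $f_x^2\le2m\,2^d\sigma^{-1}\|x\|^2$. Substituting $y_j=\cos\theta_j$ gives
$$\int_{\sigma<\kappa}2^d\sigma^{-1}d\rho=\operatorname{vol}\Big\{\theta\in[0,\pi]^d:\prod_j\sin\theta_j<\kappa\Big\}\le C\kappa\log^{d-1}(e/\kappa).$$
Since $m\le C(\ell+1)$ and $\log(e/\kappa)\le C\log n$, this contribution is at most $C\kappa_0\|x\|^2$.

In general, split $x$ into its parts on $\Sigma$ and on $T\setminus\Sigma$, and take $\tau$ small. ∎

### 5.3. Proof of Theorem 1

**Step 1: near isometry.** Apply Theorem A to $X=\omega(Y)(\psi_\alpha(Y))_{\alpha\in\Lambda}$. Let $\mathcal T$ consist of the unit vectors supported in admissible sets. By Lemma 3, we may take $s_0=C(n^{d-1}\log n+\ell)$.

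For Chebyshev sampling, (5) gives $K_0^2=\pi^d$, and $\mathbb E\langle x,X\rangle^2=1$ on $\mathcal T$. For Monte Carlo sampling, $K_0^2=2^d/\kappa$, and Lemma 4 gives $\mathbb E\langle x,X\rangle^2\in[1-\varepsilon_0/2,1]$ on $\mathcal T$. In both cases, the hypothesis on $N$ implies that $N$ exceeds a large multiple of $K_0^2s_0\log^3n$. Take $t$ to be a small absolute constant. Then, with probability at least $1-1/n$,
$$\big|\|Ax\|^2-\|x\|^2\big|\le\varepsilon_0\|x\|^2\quad\text{for all }x\text{ supported in an admissible set.}\tag{11}$$
The rest of the proof is deterministic.

Let $x$ be a difference of two elements of $S_{\ell'}$, and put $r=\max\{\delta,\|x\|\}$. Lemma 2 splits $x$ as $x^0+x^1$, where $x^0$ is the restriction of $x$ to an admissible set and $\|x^1\|_*\le\varepsilon_0r$. By (11), $\big|\|Ax\|-\|x\|\big|\le3\varepsilon_0r$. Hence
$$\|x\|\le\max\{\delta,2\|Ax\|\},\qquad\|Ax\|\le2\max\{\delta,\|x\|\}.\tag{12}$$
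Under Monte Carlo sampling we also have $\|\Phi x\|\ge\|Ax\|$. This proves (a).

**Step 2: the projection.** Fix $\bar{\mathbf c}=D_{\bar\zeta}G(\bar z)+\bar\nu\in S_\ell$. We claim that
$$\|\operatorname{Proj}(v)-\bar{\mathbf c}\|\le3\|v-\bar{\mathbf c}\|\qquad\text{for all }v.\tag{13}$$
Choose an $\ell$-stencil $I$ that misses $\operatorname{supp}\bar\nu$, and put $z_I=Z_I(v)$. Let $\mathbf c''$ equal $\bar{\mathbf c}$ on $T_\ell\cup\operatorname{supp}\bar\nu$ and equal $D_{\bar\zeta}G(z_I)$ elsewhere. Lemma 1 gives $\|\mathbf c''-\bar{\mathbf c}\|\le\|v-\bar{\mathbf c}\|$.

The vector $\mathbf c''$ is an element of $S_{\ell'}$ with latent parameter $z_I$. Among all such elements, the candidate formed from $I$ is closest to $v$. Thus
$$\|\operatorname{Proj}(v)-v\|\le\|\mathbf c''-v\|\le2\|v-\bar{\mathbf c}\| ,$$
and (13) follows.

**Step 3: one iteration.** Put $E=\|u-A\bar{\mathbf c}\|$. Suppose that $\|\mathbf c^t-\bar{\mathbf c}\|\le r_t$ and $r_t\ge\max\{\delta,30E\}$. Write $\Sigma=\Sigma(z^t,r_t)$. By Lemma 2 with $k=\ell'$,
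$$\bar{\mathbf c}-\mathbf c^t=x^0+x^1,\qquad\operatorname{supp}x^0\subseteq\Sigma\cup T,\quad|T|\le m,\quad\|x^0\|\le r_t,\quad\|x^1\|_*\le\varepsilon_0r_t .$$
Therefore $w=A^T(Ax^0+\eta')$ with $\|\eta'\|\le\varepsilon_0r_t+E$.

The set $U=\Sigma\cup T\cup\operatorname{supp}\tilde w$ is admissible. The choice of $\tilde w$ gives $\|w-\tilde w\|\le\|w-x^0\|$. Both $\tilde w$ and $x^0$ are supported in $U$, so $\|w_U-\tilde w\|\le\|w_U-x^0\|$. By (11),
$$\|\tilde w-x^0\|\le2\|w_U-x^0\|\le2\varepsilon_0r_t+2\sqrt{1+\varepsilon_0}\,(\varepsilon_0r_t+E).$$
Thus $\|\mathbf c^t+\tilde w-\bar{\mathbf c}\|\le6\varepsilon_0r_t+3E$. Now (13) gives
$$\|\mathbf c^{t+1}-\bar{\mathbf c}\|\le18\varepsilon_0r_t+9E\le r_t/2=r_{t+1}.$$

**Step 4: the output.** We show that some iterate has residual at most $61E+2\delta$. This is clear if $\|u-A\mathbf c^0\|\le E$. Otherwise $\|A(\mathbf c^0-\bar{\mathbf c})\|\le2\|u-A\mathbf c^0\|$, and (12) gives $\|\mathbf c^0-\bar{\mathbf c}\|\le r_0$. By Step 3, the bound $\|\mathbf c^t-\bar{\mathbf c}\|\le r_t$ persists up to and including the first $t$ with $r_t<\max\{\delta,30E\}$. By (12), this iterate has residual at most $E+2(\delta+30E)$.

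It follows that $\|A(\hat{\mathbf c}-\bar{\mathbf c})\|\le62E+2\delta$. Another use of (12) proves (b).

Finally, $\|A\mathbf c^0\|\le\|\mathbf c^0\|_*\le C$, which gives the number of iterations. Each iteration needs two matrix–vector products and $O(\ell+1)$ sorts of length $P$. ∎

### 5.4. Proof of Theorem 2

Fix $z\in\Omega$. Every $\ell$-sparse vector, of any size, is a difference of two elements of $S_\ell$. The S-REC therefore forces any $\ell$ columns to be independent, and so $N\ge\ell$.

Let $\Gamma=\{\alpha\in\Lambda:\gamma G_\alpha(z)\ge2\delta\}$. Vary the signs on $\Gamma$ and keep the others fixed. By the S-REC, the $2^{|\Gamma|}$ resulting vectors have images at mutual distance at least $2\delta$. These images lie in a ball of radius $\|G(z)\|_1/\delta$. Comparing volumes gives
$$N\ge\frac{|\Gamma|\log2}{\log(1+\|G(z)\|_1\delta^{-2})}.\tag{14}$$
By (2), $|\Gamma|\ge cn^d$ and $\|G(z)\|_1\le C$. Hence $N\ge cn^{d-1}$. ∎

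### 5.5. Hiding a function from Monte Carlo samples

In this subsection the samples are independent with law $\rho$. The first lemma shows that a signed sum of small norm can imitate a given function at the sample points.

**Lemma 5.** *Let $\Gamma\subset\Lambda$ and $K=\sum_{\alpha\in\Gamma}\psi_\alpha^2$. Let $t_\alpha\ge\lambda>0$ satisfy $\sum_{\alpha\in\Gamma}t_\alpha^2\le\varepsilon^2$. Let $\|f\|_{L^2(\rho)}=1$, and let $\mathcal B$ be a set with $\int_{\mathcal B^c}f^2d\rho\le\varepsilon^2$. Suppose that on $\mathcal B$ we have $K>0$ and*
$$\frac{|f\psi_\alpha|}K\le\frac\lambda2,\qquad\frac{N\psi_\alpha^2}{K^2}\le\varepsilon^2\lambda^2\qquad(\alpha\in\Gamma).\tag{15}$$
*Then there are random signs $\xi_\alpha$, depending on the samples, such that*
$$\mathbb E\,\frac1N\sum_{i=1}^N\Big(f(Y_i)-\sum_{\alpha\in\Gamma}\xi_\alpha t_\alpha\psi_\alpha(Y_i)\Big)^2\le25\varepsilon^2 .$$

*Proof.* Put
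$$W_{i\alpha}=\frac{\mathbf 1_{\mathcal B}f\psi_\alpha}{K}(Y_i),\qquad v_\alpha=\sum_{i=1}^NW_{i\alpha}-(N-1)\,\mathbb EW_{1\alpha}.$$
The variable $v^{(i)}_\alpha=v_\alpha-W_{i\alpha}$ is centered and independent of $Y_i$. By (15), its variance is at most $\varepsilon^2\lambda^2$. Hence
$$\mathbb P(|v_\alpha^{(i)}|>\lambda/2)\le4\varepsilon^2 .$$

Let $\chi$ be the projection of $\mathbb R$ onto $[-\lambda,\lambda]$. Since $|W_{i\alpha}|\le\lambda/2$, we can write
$$\chi(v_\alpha)=\chi(v^{(i)}_\alpha)+(1-\theta_{i\alpha})W_{i\alpha},\qquad0\le\theta_{i\alpha}\le\mathbf 1\{|v_\alpha^{(i)}|>\lambda/2\}.$$
Also $\sum_\alpha W_{i\alpha}\psi_\alpha(Y_i)=(\mathbf 1_{\mathcal B}f)(Y_i)$. Therefore, with all functions evaluated at $Y_i$,
$$f-\sum_\alpha\chi(v_\alpha)\psi_\alpha=\mathbf 1_{\mathcal B^c}f-\sum_\alpha\chi(v^{(i)}_\alpha)\psi_\alpha+\mathbf 1_{\mathcal B}f\sum_\alpha\theta_{i\alpha}\frac{\psi_\alpha^2}K .$$

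The first term on the right has mean square at most $\varepsilon^2$. By independence and orthonormality, the second has mean square at most $|\Gamma|\lambda^2\le\varepsilon^2$. In the third term, the sum lies in $[0,1]$ and has conditional mean at most $4\varepsilon^2$ given $Y_i$. So that term has mean square at most $4\varepsilon^2$.

Given the samples, choose independent signs $\xi_\alpha$ such that $\xi_\alpha t_\alpha$ has mean $\chi(v_\alpha)$. This is possible because $t_\alpha\ge\lambda$. The rounding error at $Y_i$ has mean square at most $\sum_\alpha t_\alpha^2\,\mathbb E\psi_\alpha(Y_i)^2\le\varepsilon^2$. The four root-mean-square bounds add up to $5\varepsilon$. ∎

We now construct $\Gamma$ from a level set of $G$. We write $\alpha=(\alpha_1,\alpha')$.

**Lemma 6.** *Fix $z\in\Omega$, $B\ge2$ and $\varepsilon\in(0,1/2)$. There is $c_*\in(0,1)$, depending on $d,\Omega,B,\varepsilon$, such that the following holds for large $n$. Let $1\le q\le n$. Let $x$ be supported on multi-indices that have a common value of $\alpha_1$ and satisfy $|\alpha|\le Bn$. Put $r=\|x\|$ and suppose that*
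$$\delta^{1/2}\le r\le\delta^{1/B},\qquad\|x\|_1^2\le c_*n^{d-1}r^2,\qquad\int(1-y_j)f_x^2\,d\rho\le\frac{Br^2}{q^2}\quad(2\le j\le d).$$
*If $N\le c_*(nq)^{d-1}$, then there are a set $\Gamma\subset\{\alpha\in\Lambda:\alpha_2<n/B\}$ and a random vector $x'$, with entries $\pm2G_\alpha(z)$ on $\Gamma$ and zero elsewhere, such that*
$$\|x'\|\le\varepsilon r,\qquad\mathbb E\|\Phi(x-x')\|^2\le25\varepsilon^2r^2 .$$

*Proof.* Constants in this proof may depend on $B$. Those marked with $\varepsilon$ may also depend on $\varepsilon$.

By (2), there is $c_3\le1/B$ such that, with $L=\lfloor c_3n\rfloor$, we have $G_{(0,\alpha')}\ge\delta^{1/B}$ for all $\alpha'\in\{0,\dots,L-1\}^{d-1}$. For a small constant $c_4$, put
$$\vartheta=c_4\varepsilon rL^{-(d-1)/2}.$$
For large $n$ we have $\delta\le\vartheta\le\delta^{1/B}$. For each such $\alpha'$, let $i(\alpha')$ be the largest $i$ with $G_{(i,\alpha')}\ge\vartheta$. Let $\Gamma$ consist of all the points $(i(\alpha'),\alpha')$ and $(i(\alpha')+1,\alpha')$.

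By (3), $c\vartheta\le G_\alpha\le C\vartheta$ on $\Gamma$. By (2), $|\alpha|\le Cn$ on $\Gamma$, so $\Gamma\subset\Lambda$. Put $t_\alpha=2G_\alpha/r$. If $c_4$ is small, then
$$\sum_{\alpha\in\Gamma}t_\alpha^2\le\varepsilon^2,\qquad\lambda:=\min_{\alpha\in\Gamma}t_\alpha\ge c\,\varepsilon\,n^{-(d-1)/2}.$$

Let $f=f_x/r$ and
$$\mathcal B=\Big\{y:\ s(y_1)\ge\frac{\varepsilon^2}{2\pi},\quad1-y_j\le\frac{2dB}{\varepsilon^2q^2}\ \ (2\le j\le d)\Big\}.$$
Apply (8) in the first variable and Markov's inequality in the others. This gives $\int_{\mathcal B^c}f^2d\rho\le\varepsilon^2$.

Define $\Pi(y)=\prod_{j\ge2}\min\{n,1/s(y_j)\}$. On $\mathcal B$ we have $\Pi\ge c_\varepsilon q^{d-1}$. By (5), on $\mathcal B$,
$$\psi_\alpha^2\le C_\varepsilon\Pi\qquad(\alpha\in\Gamma\cup\operatorname{supp}x).$$
By (7) and then (6), on $\mathcal B$,
$$K=\sum_{\alpha\in\Gamma}\psi_\alpha^2\ge c_\varepsilon\prod_{j\ge2}\sum_{i<L}\psi_i(y_j)^2\ge c_\varepsilon n^{d-1}\Pi .$$
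Consequently, for $\alpha\in\Gamma$ and $y\in\mathcal B$,
$$\frac{|f\psi_\alpha|}{K}\le\frac{C_\varepsilon\|x\|_1}{r\,n^{d-1}}\le\frac{C_\varepsilon\sqrt{c_*}}{n^{(d-1)/2}},\qquad\frac{N\psi_\alpha^2}{K^2}\le\frac{C_\varepsilon N}{n^{2(d-1)}q^{d-1}}\le\frac{C_\varepsilon c_*}{n^{d-1}} .$$
For small $c_*$, these bounds imply (15). Apply Lemma 5 and set $x'_\alpha=2\xi_\alpha G_\alpha(z)$ on $\Gamma$. ∎

**Proof of Theorem 3.** Fix $z\in\Omega$, and choose $\varepsilon$ with $400\varepsilon^2/\gamma^2=\theta$.

Suppose that Lemma 6 applies to $x$, and that $x-x'$ is always a difference of two elements of $S_\ell$. We have $\|x-x'\|\ge r/2$ and $r\ge\delta^{1/2}$. For large $n$, the S-REC would then force
$$\|\Phi(x-x')\|\ge\gamma r/2-2\delta>\gamma r/4 .$$
By Markov's inequality, this event has probability at most $\theta$.

Since
$$N_{\rm MC}\le4\max\big\{n^{3(d-1)/2},\ n^{d-1}\min\{\ell,n^{d-1}\},\ \ell^2\big\},$$
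it suffices to treat the three cases in which $N$ is at most a small multiple of one of these terms.

*Case 1: $N\le c'n^{3(d-1)/2}$.* Let $i_0=\lfloor c_5n\rfloor$ for a small constant $c_5$. For $j\ge2$ put
$$\mu_j=\frac{i_0b_j}{1-b_2-\dots-b_d}.$$
Let $Q=\{\alpha:\alpha_1=i_0,\ \mu_j/2\le\alpha_j\le2\mu_j\text{ for }j\ge2\}$, and let $x=2G(z)_Q$.

By Stirling's formula, $G_\alpha$ is comparable on $Q$ to $e^{-\phi(\alpha)}$ times a factor independent of $\alpha$, where
$$\phi(\alpha)=\sum_{j=1}^d\alpha_j\log\frac{\alpha_j}{b_j|\alpha|}.$$
Regard $\phi$ as a function of the real vector $\alpha'$. Its partial derivatives are $\log(\alpha_j/(b_j|\alpha|))$, and they vanish at $\alpha'=\mu$. Its Hessian is $\operatorname{diag}(1/\alpha_j)-\mathbf 1\mathbf 1^T/|\alpha|$. By Cauchy–Schwarz, the Hessian lies between $(\alpha_1/|\alpha|)\operatorname{diag}(1/\alpha_j)$ and $\operatorname{diag}(1/\alpha_j)$. Its eigenvalues are thus comparable to $1/n$ throughout the box. So, for some $G_*>0$,
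$$cG_*e^{-C\|\alpha'-\mu\|^2/n}\le G_\alpha\le CG_*e^{-c\|\alpha'-\mu\|^2/n}\qquad(\alpha\in Q).$$
Summing these bounds shows that $r^2=\|x\|^2$ is comparable to $G_*^2n^{(d-1)/2}$, and that $\|x\|_1^2\le Cn^{(d-1)/2}r^2$.

For $\alpha\in Q$ and $j\ge2$, formula (3) gives
$$\Big|\frac{G_{\alpha+e_j}}{G_\alpha}-1\Big|\le\frac{C(1+\|\alpha'-\mu\|)}{n}.$$
On the boundary of $Q$, the entries of $x$ are at most $CG_*e^{-cn}$. Substituting into (9) yields
$$\int(1-y_j)f_x^2\,d\rho\le Cr^2/n\qquad(2\le j\le d).$$

By (2), taking $c_5$ small ensures $r\ge\delta^{1/2}$, and then $r\le\delta^{c}$. So Lemma 6 applies with $q=\sqrt n$ and some $B=B(d,\Omega)$. We take $B$ large enough that $\alpha_2\ge n/B$ on $Q$, so that $\Gamma$ and $Q$ are disjoint. Then $x-x'=(D_\zeta-D_{\zeta'})G(z)$ for two sign patterns that differ exactly on $Q\cup\Gamma$. This is a difference of elements of $S_0$.

*Case 2: $N\le c'n^{d-1}\min\{\ell,n^{d-1}\}$.* The vector $\varphi_i=\sin(\pi(i+1)/(q+1))$, $0\le i<q$, satisfies
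$$\sum_i\varphi_i\varphi_{i+1}=\cos\Big(\frac\pi{q+1}\Big)\|\varphi\|^2\ge(1-5q^{-2})\|\varphi\|^2.\tag{16}$$
Take $B=d+5$ in Lemma 6, and let $q=\lfloor\min\{\ell,c_*n^{d-1}\}^{1/(d-1)}\rfloor$. Let $x_{(0,\alpha')}$ be proportional to $\prod_{j\ge2}\varphi_{\alpha_j}$, with $\|x\|=\delta^{1/2}$, and let the other entries vanish.

Then $\|x\|_0=q^{d-1}\le\min\{\ell,c_*n^{d-1}\}$. By (9), (16) and Cauchy–Schwarz, the hypotheses of Lemma 6 hold. The vector $x-x'$ is a difference of elements of $S_\ell$, with $x$ serving as the sparse correction.

*Case 3: $N\le c'\ell^2$.* Let $q=\lfloor\ell^{1/d}\rfloor$, and let $x$ be the unit vector proportional to $\prod_{j=1}^d\varphi_{\alpha_j}$. It is $\ell$-sparse, so it is a difference of elements of $S_\ell$. By (9) and (16), the integral of $f_x^2$ outside
$$\mathcal B=\{y:1-y_j\le5d\,\varepsilon^{-2}q^{-2}\text{ for all }j\}$$
is at most $\varepsilon^2$. Also $\rho(\mathcal B)\le C_\varepsilon\ell^{-2}$. For small $c'$, the probability that some sample falls in $\mathcal B$ is at most $\varepsilon^2$. Therefore
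$$\mathbb P(\|\Phi x\|>\gamma/4)\le\varepsilon^2+16\varepsilon^2/\gamma^2\le\theta .$$
For large $n$, the S-REC requires $\|\Phi x\|\ge\gamma-2\delta>\gamma/4$. This completes the proof. ∎

### 5.6. Related models

Let $\ell=0$ in the following remarks.

**Remark 2 (known signs).** If the signs are fixed, Lemma 1 shows that every difference $x$ satisfies $\|x_{T_0^c}\|_*\le\varepsilon_0\|x\|/2$. The set $T_0$ has bounded size. By the law of large numbers, a number of uniform samples independent of $n$ gives the S-REC with zero slack, with any prescribed probability less than one. This is the first row of the table.

**Remark 3 (an envelope only).** By (2), the class $\{\mathbf c:|\mathbf c_\alpha|\le G_\alpha(z)\}$ contains every vector of norm at most $\delta^{1/2}$ that is supported in $\{0,\dots,\lfloor cn\rfloor\}^d$. Any matrix with too few rows has such a vector of norm $\delta^{1/2}$ in its kernel, so $N\ge cn^d$ is necessary. Case 3 above, with $q$ of order $n$ and $x$ scaled to norm $\delta^{1/2}$, shows that Monte Carlo sampling needs order $n^{2d}$ samples. Least squares on $\{|\alpha|\le Cn\}$ attains these two orders up to logarithms [20, 21]. This is the third row of the table.

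**Remark 4 (the multinomial factor).** Suppose that the multinomial factor is deleted from $G$. The corresponding function $H$ in Lemma 3 is then linear, and every $j$-line meets a shell in $O(\log n)$ points. In Lemma 4 we may take $\tau_1=\tau_2$ and $\kappa=\kappa_0/\log^dn$. The proof of Theorem 1 then shows that $Cn^{d-1}\log^{d+4}n$ Monte Carlo samples suffice. The extra factor $n^{(d-1)/2}$ is therefore due to the multinomial factor.

## 6. Discussion

For the model (1), learning the signs is far more expensive than learning the latent parameters. With well-placed samples it is still cheaper, by a factor of about $\log(1/\delta)$, than learning the coefficients. The counting bound (14) has no hidden dependence on $d$. It shows that, in any dimension, knowing magnitudes with $\|G\|_1\le1/\delta$ cannot save more than a factor of this order. The design also matters: without a correction, Monte Carlo sampling raises the optimal sample count to the power $3/2$.

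Our theorems concern fixed $d$ and high accuracy, and we have not optimized the dependence of the constants on $d$. They do not explain the experiments of [5], where $p\le3$ and $d$ is as large as $52$. Nor do we claim that PDE outputs follow (1) exactly. For a particular QoI, the gain over sparse approximation is limited by the model error in Remark 1.

Two questions remain open. The first is whether the logarithmic factors in Theorem 1 can be removed. The second is how many Monte Carlo samples suffice when the stability constant $1/\gamma$ may grow like a power of $n$. Theorem 3 covers only fixed $\gamma$, whereas (14) still requires order $n^{d-1}$ samples in that setting.
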